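Claude

*Autonomous unpublished manuscript*

UDC 517.9

# Extremal problems for operator inclusions. A short proof of the conditions of minimum

We give a short proof of M. A. Sadygov's necessary and sufficient conditions of minimum for the convex inclusion $u(t)\in F(t,(Au)(t))$, where $A$ is a bounded linear operator. For necessity, the costs must be finite and $F$ nonempty-valued near the optimal trajectory, and a growth bound together with a smallness or Volterra condition must hold. Compactness of $A$ is not needed. We also derive his necessary conditions for the nonconvex Lipschitz problem in $L_1$, under the smallness condition.

## INTRODUCTION

Consider the minimization of

$$J(u)=\varphi\big((Au)(t_0),\dots,(Au)(t_m)\big)+\int_{t_0}^T f(t,(Au)(t))\,dt$$

over the solutions $u\in L_p^n$ of $u(t)\in F(t,(Au)(t))$. The functions $\varphi$, $f(t,\cdot)$ and the graph of $F(t,\cdot)$ are convex. The main result of [12] on this problem is the optimality criterion in Theorem 1 of §2.7. Its necessity part is stated there for compact $A$, under any of three sets of hypotheses, recalled below as (I)–(III).

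The proof in [12] has several stages. The map $F(t,\cdot)$ is shown to be Lipschitz, and theorems of Filippov type [6] are proved separately for Volterra and Fredholm operators. These give stability of a perturbed problem. A conjugate function is then computed, and the resulting subgradient is split by the Moreau–Rockafellar theorem. Two chain rules identify the pieces. One of them rests on a minimax theorem and uses the compactness of $A$.

General theory offers two other routes. One is the Robinson–Ursescu theorem [8], [13], and the other is exact penalization (see [2], [4]). Both are followed by subdifferential calculus for sums, compositions and integral functionals [2], [10].

The proof below uses none of this machinery. We perturb the state instead of $u$, and do so separately in $f$, in $F$ and in $\varphi$. One geometric series solves the perturbed inclusion in all three cases. One subgradient of the value function then contains all the multipliers, already separated, and the adjoint equation becomes a definition. The tools are the existence of subgradients, the duality of Lebesgue spaces, and measurable selections.

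The individual devices are known. Perturbation of the state occurs in Rockafellar's duality theory [9] and in Clarke's decoupling principle [3]. Convex series come from proofs of open mapping theorems (see [7], [8], [13]). The exponential weight is Bielecki's [1], and the lemma of Section 2 is a standard localization argument (cf. [10]). The contribution here is to combine them into a direct proof.

The paper has four sections. In Section 1 we solve the perturbed inclusion. In Section 2 we pass from integral inequalities to pointwise ones. In Section 3 we prove the criterion and explain two corrections that its printed statement needs. Section 4, which the main proof does not use, treats the nonconvex problems of [12, §§2.8, 3.5]. Chapter 1 of [12], on second-order subdifferentials, is independent of these results and is not considered.

## 1. On solvability of the perturbed operator inclusion

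Let $D$ be a space with a complete finite measure $dt$. Let $1\le p<\infty$, $1/p+1/q=1$ and $L_p^n=L_p(D;\mathbb R^n)$. The scalar product is written $(\cdot|\cdot)$. Relations involving $t$ hold almost everywhere. An integral equals $+\infty$ if the positive part of its integrand is not summable.

A *normal integrand* is a function $g(t,z)$ with values in $(-\infty,+\infty]$ whose epigraph in $z$ is closed and depends measurably on $t$. We use the following facts from [11, Ch. 14].

- A measurable map with nonempty closed values in a Euclidean space has a sequence of measurable selections that is dense in each value. Nearest points of its values to a measurable function can be chosen measurably.
- If the graph of $F(t,\cdot)$ is closed and measurable in $t$, then $F(t,x(t))$ is measurable for every measurable $x(\cdot)$.
- Normality is preserved by measurable shifts and by adding Carathéodory functions.

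Let $A:L_p^n\to L_\infty^n$ be bounded and linear. Let $F(t,x)\subset\mathbb R^n$ be possibly empty sets such that $\operatorname{gr}F_t=\{(x,u):u\in F(t,x)\}$ is closed, convex and measurable in $t$. Fix a solution $\bar u\in L_p^n$ of

$$u(t)\in F(t,(Au)(t)),\tag{1}$$

and put $\bar x=A\bar u$,

$$G_t=\operatorname{gr}F_t-(\bar x(t),\bar u(t)),\qquad \Gamma=\{(y,h)\in L_\infty^n\times L_p^n:\ (y(t),h(t))\in G_t\}.$$

The set $\Gamma$ is convex and contains $(0,0)$. The function $\bar u+h$ solves (1) exactly when $(Ah,h)\in\Gamma$.

We say that **condition (R)** holds if there are $\varepsilon>0$, $\theta\in(0,1)$, a nonnegative $M\in L_p$ and a measurable $w\le1$ with $\inf w>0$ such that

$$\operatorname{dist}\big(\bar u(t),F(t,\bar x(t)+z)\big)\le M(t)|z|\quad\text{for }|z|\le\varepsilon,\tag{2}$$

$$|h|\le Mw\ \Longrightarrow\ |Ah|\le\theta w\qquad(h\in L_p^n).\tag{3}$$

The number $\varepsilon$ may be decreased freely.

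In [12, §2.7, Lemmas 1–3] one has $D=[t_0,T]$, and there is $\lambda\in L_p$ with $|u|\le\lambda(t)(1+|x|)$ on $\operatorname{gr}F_t$. In addition, one of the following is assumed at the minimizer $\bar u$.

**(I)** All $F(t,x)$ are nonempty, $\lambda$ is constant, and $2\lambda\|A\|(T-t_0)^{1/p}<1$.

**(II)** $F(t,x)\ne\varnothing$ for $|x-\bar x(t)|\le\varepsilon$, and $\|A\|\,\big\|\lambda\,(6+6|\bar x|+5\varepsilon)/\varepsilon\big\|_p<1$.

**(III)** $F(t,x)\ne\varnothing$ for $|x-\bar x(t)|\le\varepsilon$, $p=1$, and $|(Au)(t)|\le L\int_{t_0}^t|u(s)|\,ds$ for all $u$.

**Lemma 1.1.** *Under this growth bound, each of (I), (II), (III) implies (R).*

**Proof.** Let $F(t,\cdot)$ be nonempty-valued on the ball of radius $R$ about $\bar x(t)$, and let $0<|z|\le R$. Take $u'\in F(t,\bar x(t)+Rz/|z|)$. By convexity,

$$\bar u(t)+\frac{|z|}{R}\,(u'-\bar u(t))\in F(t,\bar x(t)+z).$$

Hence (2) holds with $M=\lambda(2+2|\bar x|+R)/R$. In cases (II) and (III) take $R=\varepsilon$. In case (I) let $R\to\infty$, which gives $M=\lambda$.

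In cases (I) and (II) we get $\|A\|\|M\|_p<1$, so (3) holds with $w=1$. In case (III) put $w(t)=\exp\big(-2L\int_t^TM\big)$. Then $w'=2LMw$, and $|h|\le Mw$ implies $|(Ah)(t)|\le L\int_{t_0}^tMw\le w(t)/2$. ∎

Assume (R). For $\|y\|_\infty\le\varepsilon$, let $\bar u(t)+\sigma(y)(t)$ be the point of $F(t,\bar x(t)+y(t))$ nearest to $\bar u(t)$. By (2),

$$(y,\sigma(y))\in\Gamma,\qquad|\sigma(y)|\le M|y|.\tag{4}$$

No continuity of $\sigma$ will be needed.

**Lemma 1.2.** *Let (R) hold. For every measurable $z$ with $|z|\le(1-\theta)\varepsilon w$ there is $h$ such that $(Ah+z,h)\in\Gamma$ and $|h|\le\varepsilon M$.*

**Proof.** Put $y_0=z/(1-\theta)$, $h_j=\sigma(y_j)$ and $y_{j+1}=Ah_j/\theta$. By (3), (4) and induction, $|y_j|\le\varepsilon w$ and $|h_j|\le\varepsilon Mw$. So the series

$$(y,h)=(1-\theta)\sum_{j\ge0}\theta^j(y_j,h_j)$$

converges both pointwise and in $L_\infty^n\times L_p^n$, and $|h|\le\varepsilon M$. Its coefficients sum to one and $G_t$ is closed and convex, so $(y,h)\in\Gamma$. Finally,

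$$Ah=(1-\theta)\sum_{j\ge0}\theta^{j+1}y_{j+1}=y-z.\qquad∎$$

## 2. On linear minorants of an integral functional

In this section the measure may be σ-finite.

**Lemma 2.1.** *Let $g$ be a normal integrand on $D\times\mathbb R^\nu$ with $g(t,0)=0$, and let $0\le k\in L_1$. Let $\ell$ be a linear functional on $L_\infty^\nu$ such that*

$$\ell(y)\le\int k|y|\,dt\ \text{ for }y\text{ near }0,\qquad \ell(y)\le\int g(t,y(t))\,dt\ \text{ for all }y.$$

*Then $\ell(y)=\int(a|y)\,dt$ for some $a\in L_1^\nu$, and for almost every $t$ we have $g(t,z)\ge(a(t)|z)$ for all $z$.*

**Proof.** By linearity, $|\ell(y)|\le\int k|y|\,dt$ for all $y$. Thus $\ell$ is bounded in the norm of $L_1^\nu(k\,dt)$. By $L_1$–$L_\infty$ duality it has a density $a$ with respect to $dt$, with $|a|\le k$.

Let $(z_j(t),\tau_j(t))$ be measurable selections dense in the epigraph of $g(t,\cdot)-(a(t)|\cdot)$. Suppose that a set $E=\{t:\tau_j(t)<0,\ |z_j(t)|\le i\}$, with $i,j\in\mathbb N$, has positive measure. Then $y=1_Ez_j$ gives

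$$\int g(t,y(t))\,dt\le\ell(y)+\int_E\tau_j\,dt<\ell(y),$$

a contradiction. So all $\tau_j\ge0$ almost everywhere, and the assertion follows by density. ∎

## 3. On necessary and sufficient conditions of minimum for convex operator inclusions

Let $D,A,F,\bar u$ be as in Section 1. Let $f$ be a normal convex integrand on $D\times\mathbb R^n$, let $\varphi:\mathbb R^N\to(-\infty,+\infty]$ be convex, and let $B:L_p^n\to\mathbb R^N$ be bounded and linear. Put

$$J(u)=\varphi(Bu)+\int f(t,(Au)(t))\,dt,\qquad \omega^0(t,x,v)=\inf\{(v|u):u\in F(t,x)\}.$$

**Theorem 3.1.** *Let $J(\bar u)$ be finite. For $\bar u$ to minimize $J$ among the solutions of (1), it is sufficient that there exist $a,b\in L_1^n$, $v\in L_q^n$ and $c\in\mathbb R^N$ such that*

1) $a(t)\in\partial f(t,\bar x(t))$,

2) $b(t)\in\partial_x\omega^0(t,\bar x(t),v(t))$,

3) $c\in\partial\varphi(B\bar u)$,

4) $\omega^0(t,\bar x(t),v(t))=(v(t)|\bar u(t))$,

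5) $\int(v|h)\,dt=\int(a+b\,|\,Ah)\,dt+(c|Bh)$ *for all* $h\in L_p^n$.

*These conditions are also necessary if (R) holds, $\varphi$ is continuous at $B\bar u$, and $f(t,\bar x(t)+z)$ is summable for all $z\in\mathbb R^n$ near $0$.*

**Proof.** Since $\bar u(t)\in F(t,\bar x(t))$, conditions 2) and 4) together say that

$$\omega^0(t,\bar x(t)+z,v(t))\ge(v(t)|\bar u(t))+(b(t)|z)\quad\text{for all }z.$$

By the definition of $\omega^0$, this means

$$(b(t)|z)\le(v(t)|\eta)\quad\text{for all }(z,\eta)\in G_t.\tag{5}$$

**Sufficiency.** If $(Ah,h)\in\Gamma$, then 1), 3), 5) and inequality (5) give

$$J(\bar u+h)-J(\bar u)\ge\int(a|Ah)\,dt+(c|Bh)=\int\big[(v|h)-(b|Ah)\big]dt\ge0.$$

**Necessity.** Put

$$g(t,z)=f(t,\bar x(t)+z)-f(t,\bar x(t)),\qquad I(y)=\int g(t,y(t))\,dt,\qquad\phi(e)=\varphi(B\bar u+e)-\varphi(B\bar u).$$

Choose $\delta>0$ so that $\phi$ is bounded for $|e|\le\delta$ and $g(\cdot,z)$ is summable at each vertex $z$ of $[-\delta,\delta]^n$. Let $\delta k(t)$ be the maximum of $|g(t,z)|$ over these vertices. By convexity,

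$$g(t,z)\le k(t)|z|\ \text{ for }|z|\le\delta,\qquad g(t,z)\ge-k(t)|z|\ \text{ for all }z.\tag{6}$$

Decrease $\varepsilon$ so that $\varepsilon\big(1+(\|A\|+\|B\|)\|M\|_p\big)\le\delta$. On $L_\infty^n\times L_\infty^n\times\mathbb R^N$ define

$$V(z_1,z_2,e)=\inf\big\{I(Ah+z_1)+\phi(Bh+e):\ (Ah+z_2,h)\in\Gamma\big\}.$$

This function is convex, and $V(0)=0$ because $\bar u$ is optimal. It is bounded above on the neighbourhood of zero

$$\|z_1\|_\infty\le\varepsilon,\qquad|z_2|\le(1-\theta)\varepsilon w,\qquad|e|\le\varepsilon.$$

Indeed, the function $h$ that Lemma 1.2 provides for $z_2$ satisfies $\|Ah+z_1\|_\infty\le\delta$ and $|Bh+e|\le\delta$.

A convex function on a normed space that is finite at a point and bounded above near it has a continuous subgradient there [5, Ch. I, Propositions 2.5 and 5.2]. Let $(\alpha,\beta,c)$ be a subgradient of $V$ at $0$. Define $v\in L_q^n$ by

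$$\int(v|h)\,dt=\alpha(Ah)+\beta(Ah)+(c|Bh),\qquad h\in L_p^n.\tag{7}$$

Now take any $y_1\in L_\infty^n$, $(y_2,h)\in\Gamma$ and $e\in\mathbb R^N$. The function $h$ is admissible in the infimum defining $V(y_1-Ah,\,y_2-Ah,\,e-Bh)$. Hence

$$I(y_1)+\phi(e)\ge\alpha(y_1)+\beta(y_2)+(c|e)-\int(v|h)\,dt.$$

The variables $e$, $y_1$ and $(y_2,h)$ are independent. Setting two of the three equal to zero, we obtain

$$(c|e)\le\phi(e),\qquad\alpha(y)\le I(y),\qquad\beta(y)\le\int(v|h)\,dt\ \text{ for }(y,h)\in\Gamma.$$

The first inequality is 3). By the second, (6) and Lemma 2.1, $\alpha$ has a density $a\in L_1^n$ satisfying 1).

The third, with $h=\sigma(y)$, gives $\beta(y)\le\int M|v||y|\,dt$ for $\|y\|_\infty\le\varepsilon$. So Lemma 2.1 applies on $L_\infty^{2n}$ to the functional $\beta(y)-\int(v|h)\,dt$. Here the summable bound is $(M+1)|v|$, and the integrand equals $0$ on $G_t$ and $+\infty$ elsewhere. It follows that $\beta$ has a density $b\in L_1^n$ satisfying inequality (5), which gives 2) and 4). Finally, (7) is condition 5). ∎

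Let $A:L_p^n[t_0,T]\to C^n[t_0,T]$ be bounded and linear, and take $Bu=((Au)(t_0),\dots,(Au)(t_m))$. Lemma 1.1 and Theorem 3.1 then give Theorem 1 of [12, §2.7].

**Corollary 3.2.** *For the problem of the Introduction, with $J(\bar u)$ finite, conditions 1)–5) are sufficient for a minimum. They are necessary under the growth bound and any one of (I)–(III), provided that $\varphi$ is continuous at $B\bar u$ and $f(t,\bar x(t)+z)$ is summable for small $z$. The operator $A$ need not be compact.*

The multipliers of [12] are $u_1^*=a$, $u_2^*=b$, $\upsilon^*=v$ and $(c_0,\dots,c_m)=-c$.

**Remark 3.3.** The printed statement in [12] needs two corrections.

First, $\upsilon^*$ is missing from its condition 5), although it appears in the proof and in the parallel Theorem 1 of §2.6. Without it the assertion fails for $D=[0,1]$, $n=1$, $F\equiv\{0\}$, $f(t,x)=x$, $\varphi=0$ and $Au=\int_0^1u$. Indeed, here $a=1$ and $b=c=0$.

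Second, the lemmas of §2.7 ask only for continuity of $\varphi\circ B$, whereas the proof invokes Theorem 1 of §2.5, which requires continuity of $\varphi$. The weaker assumption does not yield 3). To see this, take $A=0$, $F\equiv\{0\}$, $f=0$, and $\varphi(e)=-\sqrt{e_1}$ for $e_1\ge0$, $\varphi(e)=+\infty$ otherwise. Then $\varphi\circ B\equiv0$, but $\partial\varphi(0)=\varnothing$.

Under the weaker assumption, the restriction of $\varphi$ to the finite-dimensional range of $B$ is continuous at $B\bar u$. Theorem 3.1 then gives 1)–5) with this restriction in place of $\varphi$.

## 4. Nonconvex extremal problem for operator inclusions

Let $p=1$, and let $A:L_1^n\to L_\infty^n$ be bounded and linear. Let $S$ carry a complete σ-finite measure $ds$, and let $B:L_1^n\to L_\infty^N(S)$ be bounded and linear. Consider the minimization of

$$J(u)=\int_S\varphi(s,(Bu)(s))\,ds+\int_Df(t,(Au)(t),u(t))\,dt$$

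subject to (1), with no convexity assumptions. A one-point $S$ gives the problem of [12, §2.8]. The choice $S=\partial D$, $Bu=(Au)|_{\partial D}$, for $A$ with values in $C^n(D)$, gives that of [12, §3.5].

Let $\bar u$ be a minimizer with $J(\bar u)$ finite, and put $\bar x=A\bar u$. Assume that $F,f,\varphi$ are measurable in the first argument. Assume also that for $|x-\bar x(t)|<\varepsilon$, $|e-(B\bar u)(s)|<\varepsilon$ and all $u$:

- $F(t,x)$ is nonempty, compact and $M(t)$-Lipschitz in $x$ in the Hausdorff metric;
- $f(t,x,u)$ is $k(t)$-Lipschitz in $x$ and $k_1$-Lipschitz in $u$;
- $\varphi(s,e)$ is $k_2(s)$-Lipschitz in $e$.

Here $M,k,k_2$ are summable and $k_1$ is a constant. Put $\psi(t,x,u)=\operatorname{dist}(u,F(t,x))$. In this section $\partial$ is Clarke's subdifferential, that is, the set of linear minorants of Clarke's directional derivative [2].

We keep the exact penalty used in [12] and conclude by Lemma 2.1. This gives Theorem 2 of §2.8 and Theorem 2 of §3.5 of [12], again without compactness of $A$.

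**Theorem 4.1.** *Under these assumptions, let $\theta=\|A\|\|M\|_1<1$. Then for every sufficiently large $r$ there exist $a\in L_1^n$, $v\in L_\infty^n$ and $c\in L_1^N(S)$ such that*

1) $(a(t),-v(t))\in\partial(f+r\psi)(t,\bar x(t),\bar u(t))$,

2) $c(s)\in\partial\varphi(s,(B\bar u)(s))$,

3) $\int_D(v|h)\,dt=\int_D(a|Ah)\,dt+\int_S(c|Bh)\,ds$ *for all* $h\in L_1^n$.

**Proof.** Put $\rho(u)=\int\psi(t,Au,u)\,dt$. On a small closed ball $U$ about $\bar u$, the functional $\rho$ is $2$-Lipschitz and $J$ is Lipschitz with some constant $K$. Also $\rho(\bar u)=0$. Let $r\ge K/(1-\theta)$.

Starting from $u_0\in U$, choose $u_{j+1}(t)$ measurably as a point of $F(t,(Au_j)(t))$ nearest to $u_j(t)$. As long as the iterates lie in $U$,

$$\|u_{j+1}-u_j\|_1=\rho(u_j),\qquad\rho(u_{j+1})\le\int M|Au_{j+1}-Au_j|\,dt\le\theta\rho(u_j).$$

They therefore move a total distance of at most $\rho(u_0)/(1-\theta)$. If $u_0$ is close enough to $\bar u$, they remain in $U$ and converge to some $\hat u$ with $\rho(\hat u)=0$. Thus $\hat u$ solves (1), and

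$$J(\bar u)\le J(\hat u)\le J(u_0)+r\rho(u_0).$$

So $\bar u$ is a local minimizer of $J+r\rho$.

Let $g(t,\cdot)$ be Clarke's directional derivative of $(f+r\psi)(t,\cdot)$ at $(\bar x(t),\bar u(t))$. Let $\gamma(s,\cdot)$ be that of $\varphi(s,\cdot)$ at $(B\bar u)(s)$. They are sublinear Carathéodory functions, with

$$|g(t,z,\eta)|\le(k(t)+rM(t))|z|+(k_1+r)|\eta|,\qquad|\gamma(s,e)|\le k_2(s)|e|.$$

The same bounds dominate the difference quotients. By Fatou's lemma, the sublinear functional

$$P(y,h,e)=\int_Dg(t,y,h)\,dt+\int_S\gamma(s,e)\,ds$$

on $L_\infty^n\times L_1^n\times L_\infty^N(S)$ is nonnegative on the subspace $\{(Ah,h,Bh)\}$. The Hahn–Banach theorem gives a linear functional $\ell\le P$ that vanishes on this subspace.

Apply Lemma 2.1 to $\ell(y,h,0)$, with $h$ bounded, and to $\ell(0,0,e)$. We obtain densities $(a,-v)$ and $c$ satisfying 1) and 2). Since $|\ell(0,h,0)|\le(k_1+r)\|h\|_1$, the function $v$ is bounded and the representation extends to all $h\in L_1^n$. The identity $\ell(Ah,h,Bh)=0$ is 3). ∎
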